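# STRONG REGULARITY AND NONSINGULAR GENERALIZED JACOBIANS FOR VARIATIONAL INEQUALITIES WITH CONE REDUCIBLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For variational inequalities with equality and inequality constraints, Facchinei, Fischer and Kanzow characterized strong regularity of a KKT-point by the nonsingularity of a generalized Jacobian. Their theorem is extended to problems with an additional constraint $G(x)\in K$, where $K$ is any $C^2$-cone reducible closed convex set. The mapping is $C^1$ and the constraint functions are $C^2$. No monotonicity, symmetry or local optimality is assumed. The new constraint is reformulated by the projection onto $K$, and the generalized Jacobian consists of the limiting Jacobians together with the rank-one segments between them. Examples show that this set can be replaced neither by Clarke's Jacobian nor by the limiting Jacobians alone, and that reducibility cannot be omitted.

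**Key Words:** Variational inequality problem, KKT-conditions, strong regularity, generalized Jacobian, rank-one connection.

## 1 Introduction

Given a $C^1$-function $F:\mathbb R^n\to\mathbb R^n$, the problem VIP$(X,F)$ asks for a point $x^*\in X$ with
$$F(x^*)^T(x-x^*)\ge 0\qquad\text{for all }x\in X .$$
We study feasible sets of the form
$$X:=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\ge0,\ G(x)\in K\},$$
where $h,g,G$ are $C^2$-functions with values in $\mathbb R^p,\mathbb R^m,\mathbb R^d$, and $K\subseteq\mathbb R^d$ is closed and convex. For $w=(x,y,z,\lambda)$ put
$$L(w):=F(x)+\nabla h(x)y-\nabla g(x)z+\nabla G(x)\lambda .$$
A *KKT-point* is a solution of
$$L(w)=0,\quad h(x)=0,\quad g(x)\ge0,\ z\ge0,\ z^Tg(x)=0,\quad \lambda\in N_K(G(x)).\tag{1}$$

Let $\phi$ apply Fischer's function $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ from [8] componentwise, and let $\Pi_K$ be the Euclidean projection onto $K$. Then the KKT-points are the zeros of
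$$\Phi(w):=\begin{pmatrix}L(w)\\ h(x)\\ \phi(g(x),z)\\ G(x)-\Pi_K(G(x)+\lambda)\end{pmatrix}.$$

In the absence of the constraint $G(x)\in K$, Facchinei, Fischer and Kanzow [7, Theorem 3.7 and Corollary 3.8] proved that a KKT-point $w^*$ is strongly regular in Robinson's sense [22] exactly when Clarke's generalized Jacobian $\partial\Phi(w^*)$ contains no singular matrix. Related conditions for this case are compared in [12].

For nonpolyhedral constraints, theorems of this kind have been obtained mainly in optimization. Sun [24] treated local minimizers of nonlinear semidefinite programs. Bi, Pan and Chen [2, 18] treated Fischer–Burmeister systems at local minimizers of semidefinite and second-order cone programs, and Tang and Wang [25] a class of composite optimization problems.

For general variational inequalities the available criteria have a different form. Kummer's inverse function theorem [15] requires the injectivity of a set-valued strict derivative. Pang, Sun and Sun [19] and Gowda [11] assume semismoothness and impose conditions both on the signs of determinants and on a topological index. Gfrerer and Outrata [10] give a criterion in terms of subspaces under local hypomonotonicity. Recently Ma and Sun [16], extending [5], proved that strong regularity is equivalent to the Aubin property for $C^2$-cone reducible sets. This class contains polyhedra, second-order cones and semidefinite cones, as well as every closed convex cone at its vertex.

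We show that a pure nonsingularity criterion exists for this whole class. Let $\partial_1\Phi(w^*)$ consist of the limiting Jacobians of $\Phi$ at $w^*$ and of the segments joining two of them whose difference has rank one. Theorem 4.3 states, under an assumption implied by $C^2$-cone reducibility of $K$ at $G(x^*)$, that
$$w^*\text{ is strongly regular}\iff\text{every matrix in }\partial_1\Phi(w^*)\text{ is nonsingular}.$$
The theorem of [7] follows as a special case. The proof consists of two steps:

(a) if the limiting Jacobians have determinants of one nonzero sign, then $w^*$ is strongly regular;

(b) the limiting Jacobians of $\Pi_K$ form a connected set once their rank-one segments are added, so that nonsingularity forces a common sign.

Step (a) can also be deduced from the index theorem of [16] and a theorem of Reshetnyak. We include a short direct proof. Step (b) is the main new ingredient. For a polyhedron it follows from the fact that every proper face is a facet of another face. Our proof uses neither semismoothness nor a decomposition of $K$ into smooth pieces.

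Section 2 prepares step (a), and Section 3 contains step (b). The characterization of strong regularity, its corollaries and the examples are in Section 4.

**Notation.** We write $f'$ for the Jacobian of $f$ and $\nabla f$ for its transpose. For a locally Lipschitz $f$, the set $\partial_Bf(u)$ consists of all limits of $f'(u_k)$ along points of differentiability $u_k\to u$. Its convex hull is Clarke's Jacobian $\partial f(u)$. We put
$$\partial_1f(u):=\{(1-t)H_0+tH_1\mid H_0,H_1\in\partial_Bf(u),\ \operatorname{rank}(H_1-H_0)\le1,\ 0\le t\le1\}.$$
A matrix belongs to the *polyconvex hull* $\partial_{pc}f(u)$, cf. [1, 4], if the vector of all its minors is a convex combination of the corresponding vectors of matrices in $\partial_Bf(u)$. Minors are affine along rank-one segments. Hence $\partial_{pc}f(u)$ contains every rank-one segment whose endpoints it contains, and
$$\partial_Bf(u)\subseteq\partial_1f(u)\subseteq\partial_{pc}f(u)\subseteq\partial f(u).\tag{2}$$

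A *Lipschitz homeomorphism* is a bijection between open sets which is Lipschitz in both directions. The symbols $T_D$, $N_D$ and $C^\circ$ denote tangent, normal and polar cones, $B_r(a)$ is a closed ball, and $\preceq$ is the semidefinite order. The sum of the $2\times2$ principal minors of $W$ is $\sigma_2(W)$.

## 2 Cones and Coherently Oriented Maps

Let $D\subseteq\mathbb R^d$ be closed and convex. Every Jacobian $V$ of $\Pi_D$ is symmetric and satisfies $0\preceq V\preceq I$. For $q\in D$, the sets $(D-q)/s$ increase to a dense subset of $T_D(q)$ as $s\downarrow0$. Therefore
$$\frac{\Pi_D(q+su)-q}{s}\longrightarrow\Pi_{T_D(q)}(u)\quad\text{locally uniformly in }u.\tag{3}$$

**Definition 2.1** *A Lipschitz map $f$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is* coherently oriented *if, for some $\varepsilon>0$, either $\det f'\ge\varepsilon$ almost everywhere or $\det f'\le-\varepsilon$ almost everywhere.*

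We use the following classical results.

**Lemma 2.2** *Let $\Omega\subseteq\mathbb R^d$ be an open ball and let $f:\overline\Omega\to\mathbb R^d$ be Lipschitz.*

*(a) If $f$ is the uniform limit of maps $f_k$ with a common Lipschitz constant, then each minor of $f_k'$ converges weakly\* in $L^\infty(\Omega)$ to the corresponding minor of $f'$.*

*(b) For almost every $v\notin f(\operatorname{bd}\Omega)$, one has $\deg(f,\Omega,v)=\sum_{f(u)=v}\operatorname{sign}\det f'(u)$.*

*(c) If $f$ is coherently oriented, then it is open on $\Omega$, and there is $\kappa$ with $\operatorname{length}(\gamma)\le\kappa\operatorname{length}(f\circ\gamma)$ for all paths $\gamma$ in $\Omega$.*

*(d) If $f|_\Omega$ is a Lipschitz homeomorphism, then it is coherently oriented.*

For (a) see [4, Chapter 8], and for (b) see [9, Chapter 5]. Part (c) is trivial for $d=1$. For $d\ge2$ it is contained in [17, Theorem 2.16], the openness being due to Reshetnyak [21]. Part (d) holds because the index of a homeomorphism is constant on a connected set.

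By (a), the inequality in Definition 2.1 passes to locally uniform limits of difference quotients. In particular it holds at every point of differentiability. Thus $f$ is coherently oriented near $u$ if and only if the determinant has one nonzero sign on $\partial_Bf(u)$. By (d), coherent orientation is preserved under local Lipschitz homeomorphisms of the domain.

**Lemma 2.3** *Let $f$ be coherently oriented near $\bar u$, and suppose that $(f(\bar u+s\,\cdot)-f(\bar u))/s$ converges locally uniformly to $f_0$ as $s\downarrow0$. Assume that $f_0^{-1}(0)=\{0\}$ and that every point of some nonempty open set has exactly one preimage under $f_0$. Then $f$ is a Lipschitz homeomorphism near $\bar u$.*

**Proof.** The map $f_0$ is positively homogeneous and vanishes only at $0$, so it is proper. It is also coherently oriented. By Lemma 2.2 (b), its degree is $\pm1$.

By uniform convergence, there are open balls $\Omega$ around $\bar u$ and $Y$ around $f(\bar u)$ with $\deg(f,\Omega,v)=\pm1$ for all $v\in Y$. Hence every $v\in Y$ has a preimage in $\Omega$, and almost every $v\in Y$ has exactly one. Since $f$ is open, the points with at least two preimages form an open set, which must therefore miss $Y$.

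Thus $f$ maps $\Omega\cap f^{-1}(Y)$ homeomorphically onto $Y$. Lemma 2.2 (c), applied to preimages of segments, shows that the inverse is Lipschitz. $\square$

For polyhedral cones, the next result goes back to Robinson [23]. The idea of showing that images of interior points have a single preimage is taken from [16]. For an inductive proof in the polyhedral case, see Ralph [20].

**Proposition 2.4** *Let $C\subseteq\mathbb R^d$ be a closed convex cone and $A,B\in\mathbb R^{d\times d}$. If $f:=A\Pi_C+B\Pi_{C^\circ}$ is coherently oriented, then $f$ is a Lipschitz homeomorphism of $\mathbb R^d$.*

**Proof.** We use induction on $d$. The cases $d\le1$ are clear, so let $d\ge2$.

Suppose first that $C$ or $C^\circ$ contains a line. Let $E_1,E_2$ be their lineality spaces, $E_0:=(E_1+E_2)^\perp$ and $C_0:=C\cap E_0$. For $u_i\in E_i$,
$$f(u_0+u_1+u_2)=Au_1+Bu_2+A\Pi_{C_0}(u_0)+B(u_0-\Pi_{C_0}(u_0)).$$
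Since $f'$ is nonsingular somewhere, the map $(u_1,u_2)\mapsto Au_1+Bu_2$ is injective. In coordinates adapted to its range, $f$ is block triangular. One diagonal block is linear and nonsingular. The other is a coherently oriented map of the given form on $E_0$, to which the induction hypothesis applies. This proves the assertion in the present case.

Now let $C$ and $C^\circ$ be pointed. Both then have interior points, so $A$ and $B$ are Jacobians of $f$ and are nonsingular. For $q\in C\setminus\{0\}$, the cone $T:=T_C(q)$ contains a line. By (3) and Lemma 2.2 (a), the map $A\Pi_T+B\Pi_{T^\circ}$ is coherently oriented. It is therefore injective by the first case. Since $T\cap T^\circ=\{0\}$, we obtain
$$q\in C\setminus\{0\},\quad u\in T_C(q),\quad v\in N_C(q),\quad Au=Bv\quad\Longrightarrow\quad u=v=0.\tag{4}$$

Every boundary point of $C^\circ$ is normal to $C$ at some $q\ne0$, and $C\subseteq T_C(q)$. So (4), and its counterpart with $C$ and $C^\circ$ interchanged, give
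$$B(\operatorname{bd}C^\circ)\cap AC=\{0\},\qquad A(\operatorname{bd}C)\cap BC^\circ=\{0\}.$$
By the first relation, the connected set $A(\operatorname{int}C)$ is either contained in $BC^\circ$ or disjoint from it. Containment would imply $AC\subseteq BC^\circ$. This contradicts the second relation, because $\operatorname{bd}C\neq\{0\}$ for $d\ge2$. Hence $A(\operatorname{int}C)\cap BC^\circ=\emptyset$.

Write an arbitrary point as $q+v$ with $q\in C$ and $v\in N_C(q)$. Suppose that $Aq+Bv=Au$ with $u\in\operatorname{int}C$. Then $q\ne0$ by what we have just shown, and (4), applied to $u-q$, yields $q=u$ and $v=0$. So each point of $A(\operatorname{int}C)$ has exactly one preimage. If instead $Aq+Bv=0$, then (4), applied to $-q\in T_C(q)$, excludes $q\neq0$, and $v=0$ follows.

Lemma 2.3 now applies at the origin, and homogeneity makes its conclusion global. $\square$

## 3 Rank-One Connections in $\partial_B\Pi_K$

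Rank-one connections between gradients are a familiar subject in the calculus of variations. A Lipschitz map need not have any: Kirchheim and Preiss constructed a nonaffine map with five gradients, no two of which differ by a matrix of rank one [13]. For planar maps, Kirchheim and Székelyhidi [14] proved that a larger hull of the gradient range is connected. We show that, for projections at points of the set, the segments suffice in every dimension.

We begin with a rigidity lemma. Its first step is a decay iteration of De Giorgi type.

**Lemma 3.1** *There is $\eta\in(0,1)$, depending only on $d$, with the following property. Let $\psi:\mathbb R^d\to\mathbb R$ be convex with a $1$-Lipschitz gradient $\theta$, and assume*
$$\operatorname{tr}\theta'\le d\,\sigma_2(\theta')\quad\text{almost everywhere}.\tag{5}$$
*If $\|\theta(u)-\theta(0)\|\le\eta$ on $B_1(0)$, then $\theta$ is constant.*

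**Proof.** Put
$$\omega(a,r):=r^{-1}\max_{B_r(a)}\|\theta-\theta(a)\|.$$
We claim that, for some $\kappa=\kappa(d)\ge1$,
$$\omega(a,r/4)\le\kappa\,\omega(a,r)^2.\tag{6}$$
The function
$$\psi_{a,r}(u):=r^{-2}\big(\psi(a+ru)-\psi(a)-r\,\theta(a)^Tu\big)$$
is again convex, has a $1$-Lipschitz gradient and satisfies (5). To prove (6) we may thus take $a=0$, $r=1$, $\psi(0)=0$ and $\theta(0)=0$, so that $\psi\ge0$. We may also assume $\omega:=\omega(0,1)>0$.

The map $u\mapsto u+\theta(u)/\omega$ is strongly monotone, hence injective, and it sends $B_1$ into $B_2$. As $\theta'\succeq0$, the area formula gives
$$\omega^{-2}\int_{B_1}\sigma_2(\theta')\le\int_{B_1}\det(I+\theta'/\omega)\le\operatorname{vol}B_2 .$$
By convexity, $\psi(u)\le\theta(u)^Tu$. The divergence theorem and (5) therefore yield
$$\int_{\operatorname{bd}B_1}\psi\le\int_{B_1}\operatorname{tr}\theta'\le d\,\omega^2\operatorname{vol}B_2 .$$
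Since $\psi$ is nonnegative and subharmonic, the Poisson formula bounds $\max_{B_{1/2}}\psi$ by a dimensional constant times the left-hand side. Convexity also gives $\|\theta\|\le4\max_{B_{1/2}}\psi$ on $B_{1/4}$. This proves (6).

If $\omega(a,r)<1/\kappa$, then $\omega(a',r)<1/\kappa$ for all $a'$ near $a$. Iterating (6), we get $\omega(a',4^{-j}r)\to0$, so $\theta'(a')=0$ whenever this derivative exists. Consequently,
$$\omega(a,r)<1/\kappa\ \text{ for some }r>0\quad\Longrightarrow\quad\theta\text{ is constant near }a.\tag{7}$$

Set $\eta:=1/(2\kappa)$, and normalize $\psi$ so that $\psi(0)=0$ and $\theta(0)=0$. By (7), the origin is interior to the closed set $Z:=\{\psi=0\}=\{\theta=0\}$. Suppose that $Z\ne\mathbb R^d$, and let $a$ be a boundary point of $Z$ nearest to the origin.

Along some sequence $r\downarrow0$, the functions $\psi_{a,r}$ and their gradients converge locally uniformly to a convex function $\psi_0$ and its gradient. By Lemma 2.2 (a), $\nabla\psi_0$ satisfies (5). Since $B_{\|a\|}(0)\subseteq Z$, the function $\psi_0$ vanishes on the halfspace $\{u\mid a^Tu\le0\}$.

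A finite convex function which is constant on a line is constant on all parallel lines. Thus $\psi_0$ depends only on $a^Tu$, and $\sigma_2(\nabla^2\psi_0)=0$. Now (5) forces $\nabla^2\psi_0=0$, whence $\psi_0=0$. So $\omega(a,r)\to0$ along our sequence, and (7) shows that $a\in\operatorname{int}Z$. This is a contradiction. $\square$

The next lemma plays the part of the passage from a face of a polyhedron to a face of one more dimension.

**Lemma 3.2** *Let $D\subseteq\mathbb R^d$ be closed and convex and $\bar\xi\in D$. Let $P\in\partial_B\Pi_D(\bar\xi)$ be an orthogonal projection with $\operatorname{rank}P<\dim D$. Then there is $V\in\partial_B\Pi_D(\bar\xi)$ such that $V\succeq P$, $V\ne P$, and at most one eigenvalue of $V-P$, counted with multiplicity, equals $1$.*

**Proof.** Assume the contrary. If $V\in\partial_B\Pi_D(\bar\xi)$ and $V\succeq P$, then either $V=P$ or $\sigma_2(V-P)\ge1$. In both cases
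$$\operatorname{tr}(V-P)\le d\,\sigma_2(V-P).\tag{8}$$

*Step 1: a family of rescaled projections.* Choose points of differentiability $\xi_k\to\bar\xi$ with $V_k:=\Pi_D'(\xi_k)\to P$. Put
$$q_k:=\Pi_D(\xi_k),\qquad v_k:=\xi_k-q_k,\qquad T_k:=T_D(q_k).$$
Since $\bar\xi\in D$, we have $q_k\to\bar\xi$ and $v_k\to0$. For $t\in[0,1]$ define
$$\pi_{k,t}(u):=\frac{\Pi_D(q_k+tv_k+s_ku)-q_k}{s_k}.$$
By differentiability and (3), we can choose $s_k\in(0,1/k]$ so small that
$$\|\pi_{k,1}(u)-V_ku\|\le\frac1k,\qquad\|\pi_{k,0}(u)-\Pi_{T_k}(u)\|\le\frac1k\qquad(\|u\|\le k).\tag{9}$$
Each $\pi_{k,t}$ is $1$-Lipschitz and vanishes at $0$. The point $\pi_{k,t}(u)$ is the minimizer in the Moreau envelope
$$e_{k,t}(u):=\min\Big\{\tfrac12\|u-u'\|^2-\tfrac{t}{s_k}v_k^Tu'\ \Big|\ u'\in(D-q_k)/s_k\Big\}.$$
Thus $e_{k,t}$ is convex with gradient $u-\pi_{k,t}(u)$. As $v_k^Tu'\le0$ for all feasible $u'$,
$$0=e_{k,t}(0)\le e_{k,t}\le e_{k,1}.\tag{10}$$

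*Step 2: choice of $t$.* The function
$$\delta_k(t):=\max_{\|u\|\le1}\|\pi_{k,t}(u)-Pu\|$$
is continuous, and $\delta_k(1)\to0$ by (9).

Let $E$ be the range of $P$. The subspace $V_kE$ lies in $T_k$, because $V_ku$ is the limit of $(\Pi_D(\xi_k+su)-q_k)/s$ as $s\downarrow0$. Its dimension is less than $\dim D=\dim T_k$. Hence the convex cone $T_k$ contains a unit vector $u_k$ orthogonal to $V_kE$. From $V_k\to P$ we get $Pu_k\to0$, so (9) implies $\liminf\delta_k(0)\ge1$.

For large $k$ there is therefore $t_k\in[0,1]$ with $\delta_k(t_k)=\eta$, the constant of Lemma 3.1. Along a subsequence, $\pi_k:=\pi_{k,t_k}$ and $e_{k,t_k}$ converge locally uniformly to $\pi$ and $e$, where $\nabla e(u)=u-\pi(u)$ and
$$\pi(0)=0,\qquad\max_{\|u\|\le1}\|\pi(u)-Pu\|=\eta.\tag{11}$$

*Step 3: the limit.* By (9) and (10),
$$0\le e(u)\le\tfrac12\|u-Pu\|^2.$$
The convex function $e$ is thus bounded, and hence constant, on every translate of $E$. This means that $P\pi(u)=Pu$. Almost everywhere, $\pi'$ is symmetric with $0\preceq\pi'\preceq I$ and $P\pi'=P$, so that $0\preceq\pi'-P\preceq I$. Consequently $\theta(u):=\pi(u)-Pu$ is $1$-Lipschitz and is the gradient of a convex function.

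The nonnegative functions $\operatorname{tr}(P(I-\pi_k'))$ converge weakly\* to $\operatorname{tr}(P(I-\pi'))=0$. They therefore tend to $0$ locally in $L^1$ and, along a further subsequence, almost everywhere. Moreover,
$$\pi_k'(u)=\Pi_D'(q_k+t_kv_k+s_ku),\qquad q_k+t_kv_k+s_ku\to\bar\xi.$$
So, for almost every $u$, each cluster point $V$ of $\pi_k'(u)$ lies in $\partial_B\Pi_D(\bar\xi)$ and satisfies $\operatorname{tr}(P(I-V))=0$. The latter says that $V$ is the identity on $E$, so $V\succeq P$. By (8),
$$\limsup_{k\to\infty}\big[\operatorname{tr}(\pi_k'-P)-d\,\sigma_2(\pi_k'-P)\big]\le0\quad\text{almost everywhere}.$$

The bracket is uniformly bounded. By Lemma 2.2 (a), it converges weakly\* to $\operatorname{tr}\theta'-d\,\sigma_2(\theta')$. Fatou's lemma shows that $\theta$ satisfies (5). Lemma 3.1 then gives $\theta=0$, contrary to (11). $\square$

**Theorem 3.3** *Let $D\subseteq\mathbb R^d$ be any closed convex set and $\bar\xi\in D$. Any two elements of $\partial_B\Pi_D(\bar\xi)$ can be joined by finitely many paths in $\partial_B\Pi_D(\bar\xi)$ and rank-one segments with endpoints in $\partial_B\Pi_D(\bar\xi)$. In particular, $\partial_1\Pi_D(\bar\xi)$ is path-connected.*

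**Proof.** Write $\mathcal B:=\partial_B\Pi_D(\bar\xi)$. For $t>0$, the map
$$J_t(\xi):=\Pi_D(\xi)+t(\xi-\Pi_D(\xi))$$
is a Lipschitz homeomorphism with inverse $J_{1/t}$. It fixes $\bar\xi$ and satisfies $\Pi_D\circ J_t=\Pi_D$. If $\Pi_D'(\xi)=V$, then $J_t'(\xi)=V+t(I-V)$ is nonsingular. Hence $\Pi_D$ is differentiable at $J_t(\xi)$, with Jacobian
$$V(t):=V\big(V+t(I-V)\big)^{-1}.$$
Passing to limits, we see that $V\in\mathcal B$ implies $V(t)\in\mathcal B$ for all $t>0$.

Since $\mathcal B$ is closed, this path extends to $t\in[0,\infty]$ within $\mathcal B$. Here $V(0)$ is the orthogonal projection onto the range of $V$, and $V(\infty)$ is the orthogonal projection onto $\ker(I-V)$. In particular, every element of $\mathcal B$ is joined to an orthogonal projection $P\in\mathcal B$.

If $\operatorname{rank}P<\dim D$, take $V$ from Lemma 3.2. It is the identity on the range of $P$, and therefore
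$$\operatorname{rank}(V(\infty)-P)\le1,\qquad\operatorname{rank}V(0)>\operatorname{rank}P .$$
The segment from $P$ to $V(\infty)$, followed by the path $V(t)$, thus leads to a projection of larger rank.

After at most $d$ repetitions we reach a projection of rank $\dim D$. There is only one such projection in $\mathcal B$, since the range of every element of $\mathcal B$ lies in the subspace parallel to $\operatorname{aff}D$. $\square$

At a KKT-point, the argument of $\Pi_K$ need not belong to $K$. The following assumption allows us to return to that situation.

**Definition 3.4** *Let $\bar\lambda\in N_K(\bar q)$. The set $K$ is* normally reducible *at $(\bar q,\bar\lambda)$ if there are a closed convex set $D\subseteq\mathbb R^d$, a point $\bar\xi\in D$ and a $C^1$-diffeomorphism $\Gamma$ from a neighborhood of $(\bar\xi,0)$ onto a neighborhood of $(\bar q,\bar\lambda)$ such that $\Gamma(\bar\xi,0)=(\bar q,\bar\lambda)$ and, within these neighborhoods, $\Gamma$ maps $\operatorname{gph}N_D$ onto $\operatorname{gph}N_K$.*

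Following [3, Definition 3.135], $K$ is *$C^2$-cone reducible* at $\bar q$ if it coincides near $\bar q$ with $\Xi^{-1}(C)$. Here $C$ is a pointed closed convex cone, and $\Xi$ is a $C^2$-function with $\Xi(\bar q)=0$ and $\Xi'(\bar q)$ surjective.

**Proposition 3.5** *Normal reducibility is preserved under Cartesian products. It holds at $(\bar q,\bar\lambda)$ in each of the following cases:*

*(a) $\bar\lambda=0$;*

*(b) $K$ is $C^2$-cone reducible at $\bar q$;*

*(c) $K$ is a cone and $K^\circ$ is $C^2$-cone reducible at $\bar\lambda$.*

**Proof.** The statement on products and case (a) are immediate. For (b) we use the lift employed in [16]. After appending affine components to $\Xi$ and a linear space to $C$, we may assume that $\Xi$ is a local diffeomorphism. Then $N_K(q)=\Xi'(q)^TN_C(\Xi(q))$. Interchanging the two components maps $\operatorname{gph}N_C$ onto $\operatorname{gph}N_{C^\circ}$. We can therefore take
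$$D:=C^\circ,\qquad\Gamma^{-1}(q,\lambda):=\big(\Xi'(q)^{-T}\lambda,\ \Xi(q)\big).$$
The same interchange reduces (c) to (b). $\square$

For a closed convex set $D$, let $\gamma_D(\xi):=(\Pi_D(\xi),\xi-\Pi_D(\xi))$. This map parametrizes $\operatorname{gph}N_D$, and its inverse is $\Sigma(q,\lambda):=q+\lambda$. In the situation of Definition 3.4, the map $\tau:=\Sigma\circ\Gamma\circ\gamma_D$ is a Lipschitz homeomorphism between neighborhoods of $\bar\xi$ and $\bar q+\bar\lambda$. Its inverse is $\Sigma\circ\Gamma^{-1}\circ\gamma_K$, and
$$\gamma_K\circ\tau=\Gamma\circ\gamma_D.\tag{12}$$

**Corollary 3.6** *If $K$ is normally reducible at $(\bar q,\bar\lambda)$, then $\partial_1\Pi_K(\bar q+\bar\lambda)$ is path-connected.*

**Proof.** Associate with a matrix $V$ the $d$-dimensional subspace
$$\Lambda(V):=\{(Vu,u-Vu)\mid u\in\mathbb R^d\}.$$
The map $\Lambda$ is continuous and injective, and
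$$\dim\big(\Lambda(V_0)\cap\Lambda(V_1)\big)=d-\operatorname{rank}(V_1-V_0).\tag{13}$$

If $\Pi_D$ is differentiable at a point $\xi$ near $\bar\xi$, then so is $\tau$. Its Jacobian is nonsingular because $\tau^{-1}$ is Lipschitz. By (12), $\Pi_K$ is differentiable at $\tau(\xi)$, and
$$\Lambda\big(\Pi_K'(\tau(\xi))\big)=\Gamma'(\gamma_D(\xi))\,\Lambda\big(\Pi_D'(\xi)\big).$$
The same argument applies with $D$ and $K$ interchanged.

Taking limits, we find that the relation $\Lambda(V)=\Gamma'(\bar\xi,0)\Lambda(U)$ defines a homeomorphism $U\mapsto V$ between the compact sets $\partial_B\Pi_D(\bar\xi)$ and $\partial_B\Pi_K(\bar q+\bar\lambda)$. By (13) it preserves the rank of differences. The assertion now follows from Theorem 3.3. $\square$

## 4 Nonsingularity Conditions for $\partial_1\Phi$

Fix a KKT-point $w^*=(x^*,y^*,z^*,\lambda^*)$. Derivatives written without an argument are evaluated there. We first describe the limiting Jacobians of $\Phi$.

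Let $I_{00}:=\{i\mid g_i(x^*)=z_i^*=0\}$, and let $\mathcal A$ be the set of all $(a,b)\in\mathbb R^m\times\mathbb R^m$ such that
$$\begin{aligned}(a_i,b_i)&=(-1,0)&&\text{if }z_i^*>0,\\ (a_i,b_i)&=(0,-1)&&\text{if }g_i(x^*)>0,\\ (a_i+1)^2+(b_i+1)^2&=1&&\text{if }i\in I_{00}.\end{aligned}$$
Being a product of points and circles, $\mathcal A$ is connected. Put $\mathcal V:=\partial_B\Pi_K(G(x^*)+\lambda^*)$ and
$$H(a,b,V):=\begin{pmatrix}L_x'&\nabla h&-\nabla g&\nabla G\\ \nabla h^T&0&0&0\\ \operatorname{diag}(a)\nabla g^T&0&\operatorname{diag}(b)&0\\ (I-V)\nabla G^T&0&0&-V\end{pmatrix}.$$
The following result adapts Propositions 3.1 and 3.6 of [7].

**Proposition 4.1** *We have*
$$\partial_B\Phi(w^*)\subseteq\{H(a,b,V)\mid(a,b)\in\mathcal A,\ V\in\mathcal V\}.$$
*Equality holds if $\partial_B\Phi(w^*)$ contains no singular matrix.*

**Proof.** By considering variations of $z$ and $\lambda$, we see that $\Phi$ is differentiable at $w$ exactly when $(g_i(x),z_i)\ne0$ for all $i$ and $\Pi_K$ is differentiable at $G(x)+\lambda$. The inclusion follows by differentiation.

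Let $V\in\mathcal V$, say $V=\lim\Pi_K'(\xi_k)$ with $\xi_k\to G(x^*)+\lambda^*$. Along any sequence $x^k\to x^*$, the choice $\lambda^k:=\xi_k-G(x^k)$ produces $V$ in the last block row. Keep $y$ and the $z_i$ with $i\notin I_{00}$ fixed.

Taking $x^k=x^*$ and $z_i^k=1/k$ for $i\in I_{00}$ gives an element of $\partial_B\Phi(w^*)$ with the rows $(-\nabla g_i^T,0,0,0)$, $i\in I_{00}$. If it is nonsingular, these gradients are linearly independent. For any $(a,b)\in\mathcal A$ and large $k$, we can then choose $x^k\to x^*$ and $z^k$ with
$$g_i(x^k)=(a_i+1)/k,\qquad z_i^k=(b_i+1)/k\qquad(i\in I_{00}).$$
The Jacobians along this sequence converge to $H(a,b,V)$. $\square$

It is convenient to collect the constraints by setting
$$c:=(h,g,G),\qquad Q:=\{0\}^p\times\mathbb R^m_+\times K,\qquad\mu:=(y,-z,\lambda).$$
The point $w^*$ is *strongly regular* if, for all $(r,s)$ near $0$, the system
$$F(x)+\nabla c(x)\mu=r,\qquad\mu\in N_Q(c(x)-s)\tag{14}$$
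has a unique solution in a fixed neighborhood of $(x^*,\mu^*)$, and this solution is a Lipschitz function of $(r,s)$. Robinson [22] requires this property of the linearized system. Under our smoothness assumptions the two requirements are equivalent, see [6, Chapter 3].

Let $\zeta^*:=c(x^*)+\mu^*$, and define the normal map
$$R(x,\zeta):=\begin{pmatrix}F(x)+\nabla c(x)(\zeta-\Pi_Q(\zeta))\\ c(x)-\Pi_Q(\zeta)\end{pmatrix}$$
and the matrices
$$M(W):=\begin{pmatrix}L_x'&\nabla c\\ (I-W)\nabla c^T&-W\end{pmatrix},\qquad \widetilde M(W):=\begin{pmatrix}L_x'&\nabla c\,(I-W)\\ \nabla c^T&-W\end{pmatrix}.$$

**Lemma 4.2** *(a) The point $w^*$ is strongly regular if and only if $R$ is a Lipschitz homeomorphism near $(x^*,\zeta^*)$.*

*(b) The following are equivalent:*

*(i) $R$ is coherently oriented near $(x^*,\zeta^*)$;*

*(ii) $\det M(W)$ has one nonzero sign for $W\in\partial_B\Pi_Q(\zeta^*)$;*

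*(iii) the determinant has one nonzero sign on $\partial_B\Phi(w^*)$.*

**Proof.** (a) The substitutions $\zeta=c(x)-s+\mu$ and $\mu=\zeta-\Pi_Q(\zeta)$ are locally Lipschitz. They give a one-to-one correspondence between the solutions of (14) and those of $R(x,\zeta)=(r,s)$.

(b) The map $R$ is differentiable at $(x,\zeta)$ exactly when $\Pi_Q$ is differentiable at $\zeta$. Hence
$$\partial_BR(x^*,\zeta^*)=\{\widetilde M(W)\mid W\in\partial_B\Pi_Q(\zeta^*)\}.$$
With $Y:=\operatorname{diag}(I,I-W)$ we have $Y\widetilde M(W)=M(W)Y$. So $\det\widetilde M(W)=\det M(W)$ whenever $I-W$ is nonsingular, and by continuity for all $W$. This proves the equivalence of (i) and (ii).

Call $(a,b)\in\mathcal A$ a *vertex* if each $(a_i,b_i)$ equals $(-1,0)$ or $(0,-1)$. The elements of $\partial_B\Pi_Q(\zeta^*)$ are the matrices
$$W=\operatorname{diag}(0,-\operatorname{diag}(b),V),$$
where $(a,b)$ is a vertex and $V\in\mathcal V$. For such $W$, changing the signs of the third block row and column turns $H(a,b,V)$ into $M(W)$ and preserves the determinant. Thus (iii) implies (ii), by the equality in Proposition 4.1.

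For an arbitrary $(a,b)\in\mathcal A$, we have $a_i,b_i\le0$ and $(a_i,b_i)\neq0$. By linearity in the rows, $\det H(a,b,V)$ is a nonnegative combination of vertex determinants, with total weight $\prod_i(|a_i|+|b_i|)>0$. Hence (ii) implies (iii). $\square$

We can now prove the main result.

**Theorem 4.3** *Let $F$ be a $C^1$-function, let $h,g,G$ be $C^2$-functions, and let $w^*$ be a KKT-point. Suppose that $K$ is normally reducible at $(G(x^*),\lambda^*)$, as is the case if $K$ is $C^2$-cone reducible at $G(x^*)$. Then the following statements are equivalent:*

*(a) $w^*$ is strongly regular.*

*(b) The determinant has one nonzero sign on $\partial_B\Phi(w^*)$.*

*(c) Every matrix in $\partial_{pc}\Phi(w^*)$ is nonsingular.*

*(d) Every matrix in $\partial_1\Phi(w^*)$ is nonsingular.*

**Proof.** (a) $\Rightarrow$ (b) follows from Lemmas 4.2 and 2.2 (d).

(b) $\Rightarrow$ (c) holds because the determinant is one of the minors in the definition of $\partial_{pc}\Phi(w^*)$.

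(c) $\Rightarrow$ (d) follows from (2).

(d) $\Rightarrow$ (b). Under (d), equality holds in Proposition 4.1. The matrix $H(a,b,V)$ is affine in $V$, and
$$\operatorname{rank}\big(H(a,b,V_1)-H(a,b,V_0)\big)=\operatorname{rank}(V_1-V_0).$$
Therefore the set
$$\{H(a,b,V)\mid(a,b)\in\mathcal A,\ V\in\partial_1\Pi_K(G(x^*)+\lambda^*)\}$$
contains $\partial_B\Phi(w^*)$ and is contained in $\partial_1\Phi(w^*)$. It is connected by Corollary 3.6. The determinant does not vanish on it and hence has constant sign.

(b) $\Rightarrow$ (a). By Proposition 3.5, $Q$ is normally reducible at $(c(x^*),\mu^*)$. Let $D,\bar\xi,\Gamma,\tau$ be the corresponding objects for $Q$, and put
$$f(x,\xi):=R(x,\tau(\xi)).$$
By Lemma 4.2 (b), $f$ is coherently oriented near $(x^*,\bar\xi)$. By (12), it is a $C^1$-function of $(x,\Pi_D(\xi),\xi-\Pi_D(\xi))$. It follows from (3) that its difference quotients at $(x^*,\bar\xi)$ converge locally uniformly to a map
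$$f_0=A\Pi_C+B\Pi_{C^\circ},\qquad C:=\mathbb R^n\times T_D(\bar\xi),$$
with suitable square matrices $A$ and $B$.

The map $f_0$ is coherently oriented, so it is a homeomorphism by Proposition 2.4. By Lemma 2.3, $f$ is a Lipschitz homeomorphism near $(x^*,\bar\xi)$. The same is then true of $R$ near $(x^*,\zeta^*)$, and Lemma 4.2 (a) completes the proof. $\square$

**Remark 4.4** Theorem 4.3 contains [7, Corollary 3.8]. Suppose that the constraint $G(x)\in K$ is absent. If $\partial\Phi(w^*)$ contains no singular matrix, then (d) holds. Conversely, if $w^*$ is strongly regular, then Proposition 4.1 shows that the rows with indices in $I_{00}$ vary independently, each parametrized by a circle. Filling in the discs one row at a time uses only rank-one segments. Hence $\partial_{pc}\Phi(w^*)=\partial\Phi(w^*)$, and (c) is the condition of [7].

Clarke's Jacobian also remains appropriate for many optimization problems, including at KKT-points which are not local minimizers.

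**Corollary 4.5** *In addition to the assumptions of Theorem 4.3, let $L_x'(w^*)$ be symmetric, and let $\mathcal V$ have a least and a greatest element with respect to $\preceq$. Then $w^*$ is strongly regular if and only if every matrix in $\partial\Phi(w^*)$ is nonsingular.*

**Proof.** Sufficiency follows from (2) and Theorem 4.3. Let $w^*$ be strongly regular. The symmetric matrix
$$S(W):=\begin{pmatrix}I&\nabla c\\0&I\end{pmatrix}M(W)=\begin{pmatrix}L_x'&0\\0&-I\end{pmatrix}+\begin{pmatrix}\nabla c\\ I\end{pmatrix}(I-W)\begin{pmatrix}\nabla c\\ I\end{pmatrix}^T$$
decreases as the symmetric matrix $W$ increases. By Lemma 4.2, its determinant has one nonzero sign on $\partial_B\Pi_Q(\zeta^*)$, and therefore on $\partial_1\Pi_Q(\zeta^*)$. The latter set is connected by Corollary 3.6, so the inertia of $S(W)$ is constant on it.

By assumption, $\partial_B\Pi_Q(\zeta^*)$ has a least element $W_-$ and a greatest element $W_+$. Since $S(W_-)$ and $S(W_+)$ are nonsingular with equal inertia, monotonicity of eigenvalues shows that $S(W)$ is nonsingular whenever $W_-\preceq W\preceq W_+$.

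Every element of $\partial\Phi(w^*)$ is a matrix $H(a,b,V)$ with $(a,b)\in\operatorname{conv}\mathcal A$ and $V\in\operatorname{conv}\mathcal V$. Divide the row belonging to $g_i$ by $|a_i|+|b_i|>0$, and change signs as in Lemma 4.2. The result is a matrix $M(W)$ with $W_-\preceq W\preceq W_+$, which is nonsingular. $\square$

The order assumption holds if $K$ is a cone and $G(x^*)=\lambda^*=0$. The two extreme elements are then the projections onto the lineality space and the span of $K$. It also holds for every polyhedron $K$, whose projection agrees locally, up to translations, with the projection onto a cone.

We close with three examples which mark the limits of Theorem 4.3. In each of them $p=m=0$ and $G(x)=x$. If $F(x)=Ax$, block elimination gives
$$\det M(V)=(-1)^n\det(I-V+VA).$$

**Example 4.6** The rank-one segments cannot be omitted. As in [7, Example 3.10], let $F(x)=-x$ and $w^*=0$, now with $K=\mathbb R_+$. Then $\mathcal V=\{0,1\}$, and the two matrices in $\partial_B\Phi(0)$ have determinants $-1$ and $1$. Both are nonsingular, but $w^*$ is not strongly regular.

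**Example 4.7** Clarke's Jacobian cannot take the place of $\partial_{pc}\Phi$. Let
$$K=\{x\in\mathbb R^2\mid 2|x_2|\le x_1\},\qquad F(x)=Ax,\qquad A=\begin{pmatrix}1&2\\-2&-3\end{pmatrix},\qquad w^*=0.$$
The set $\mathcal V$ consists of $0$, $I$ and the projections onto the lines spanned by $(2,\pm1)^T$. The corresponding determinants are $1,1,\frac15,\frac15$, so $w^*$ is strongly regular. However, $\det(I+A)=0$, and thus $M(\frac12I)\in\partial\Phi(0)$ is singular.

**Example 4.8** The reducibility assumption cannot be dropped. Ma and Sun [16] showed this for the Aubin property by a three-dimensional example with a two-valued solution map. The following example is of the same kind.

For $v=(\rho\cos\vartheta,\rho\sin\vartheta)\in\mathbb R^2$ put $\chi(v):=\rho^2\cos3\vartheta$. The function $\chi$ is odd and has a Lipschitz gradient. For $v\ne0$, its Hessian in the polar frame is
$$\begin{pmatrix}2\cos3\vartheta&-3\sin3\vartheta\\-3\sin3\vartheta&-7\cos3\vartheta\end{pmatrix}.$$
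This matrix has norm less than $8$ and determinant at most $-9$. Hence $\psi(v):=\chi(v)+4\|v\|^2$ is convex.

Let $K\subseteq\mathbb R^3$ be the epigraph of $\psi$. Write $x=(\hat x,x_3)$ and set $F(x):=(-8\hat x,1)$. Then $x^*=0$, $\lambda^*=(0,0,-1)$ is a KKT-point. The map
$$\zeta(v,t):=(v+t\nabla\psi(v),\ \psi(v)-t)$$
is a Lipschitz homeomorphism near $(0,1)$, since $v$ and $t$ can be read off from $\Pi_K(\zeta)$ and $\zeta-\Pi_K(\zeta)$. We have
$$R(x,\zeta(v,t))=\big(t\nabla\psi(v)-8\hat x,\ \ 1-t,\ \ \hat x-v,\ \ x_3-\psi(v)\big).$$
Up to a fixed sign, the Jacobian determinant of this map is $\det(t\nabla^2\psi(v)-8I)$. This is at most $-1$ for $v\neq0$ and $t$ near $1$. By Lemma 4.2, statement (b) of Theorem 4.3 holds, and so do (c) and (d).

On the other hand, for $t=1$ and $x=(v,\psi(v))$ the value of the map is $(\nabla\chi(v),0,0,0)$. It is the same for $v$ and $-v$, because $\chi$ is odd. Thus $R$ is not locally injective, and the KKT-point is not strongly regular.
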